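# How Personalized News Aggregation Makes Extremism Profitable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which policies an attention-maximizing infomediary brings about when voters rely on it to learn what candidates stand for. The infomediary commits to a news algorithm, and two vote-share-maximizing candidates then choose platforms in an interval. Attention costs are quadratic and sufficiently high, preferences have increasing differences, and the two ends of the interval are equally good on average. If news can be personalized, then in every profit-maximizing outcome each candidate randomizes evenly between the two ends, however mildly voters disagree. Almost the same profit is available from an algorithm under which this is the only equilibrium with a positive audience. A broadcaster gains nothing from extremism unless disagreement exceeds an explicit threshold. Behind both results, competition between candidates removes all aggregate value from news about the common-interest part of their platforms. Versions of both results hold for entropy costs under further restrictions.

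## 1 Introduction

A common charge against personalized news feeds is that they make politics more extreme (Sunstein, 2009; Pariser, 2011). Hu, Li, and Segal (2022), hereafter HLS, examine it in a model where an attention-maximizing infomediary informs rationally inattentive voters about candidates' valence. They show that polarization *can* occur. In their baseline model, however, convergence is always an equilibrium too, polarization is bounded by the size of the valence shock, and personalization may raise or lower the bound. Their infomediary also takes platforms as given. This paper studies whether an infomediary *wants* extreme platforms and whether it can obtain them.

Our starting point is that voters need news to learn about platforms as well as valence. An algorithm that reports on platforms determines how many votes each platform earns, and so it shapes the events that it reports. We keep the demand for news and the business model of HLS. We let the algorithm cover platforms, and we let the infomediary commit to it before two vote-share-maximizing candidates move.

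A platform attracts attention only if it is uncertain, and a candidate randomizes only among platforms that earn him equally many votes. In equilibrium, then, the electorate as a whole cannot respond to whether a platform is good for the average voter. News about this common-interest component has zero total value. The infomediary can sell only valence and the component of platforms on which voters disagree. With quadratic attention costs, profit is bounded by a multiple of the trace of a covariance matrix under personalization, and of its largest eigenvalue under broadcasting (Theorem 1).

Our main result assumes a sufficiently high quadratic attention cost, increasing differences, and that the two ends of the policy interval are equally good on average. Under personalization, *every* profit-maximizing outcome has each candidate choose each end with probability one half (Theorem 2). This holds however far the ends lie from voters' bliss points. With concave preferences, no equilibrium of any algorithm gives voters lower average utility.

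The result does not depend on candidates resolving their indifference in the infomediary's favor. We construct a nearly optimal algorithm that has exactly one equilibrium with a positive audience. In that equilibrium platforms are extreme and moderation strictly loses votes (Theorem 3). The construction uses payoff-irrelevant campaign statements to reward each candidate for surprising the other.

Under the same assumptions, a broadcaster earns its maximal profit with both candidates at the utilitarian optimum, provided that voters' disagreement is below an explicit threshold. So does an infomediary whose market segments are each politically representative and below that threshold (Theorem 4). In this range, the incentive to promote extremism comes from the ability to tell voters apart politically.

Extremism here means that every platform is as far from the center as possible. It does not mean that each candidate stays on a fixed side, since it is uncertainty about sides that attracts attention.

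Section 2 presents the model and Section 3 analyzes it. Section 4 treats entropy costs, informed voters, winning-probability objectives, and other policy spaces, each under its own restrictions. Section 5 reviews the literature and Section 6 concludes. Proofs are in the appendix.

## 2 Baseline model

### 2.1 Setup

Candidates $L$ and $R$ choose platforms $a_L,a_R\in[-\bar a,\bar a]$ to maximize their expected vote shares. Each candidate $c$ also makes a *statement* $f_c\in[-1,1]$ that enters nobody's payoff.

There is a unit mass of voters with types in a finite ordered set $\mathcal K$. Type $k$ has mass $q(k)>0$ and a continuous policy utility $u(a,k)$. Average utility is $\bar u(a)=\sum_kq(k)u(a,k)$. The valence state $\omega$ is uniform on $\{-1,1\}$. Voting is expressive: a vote for $R$ yields $u(a_R,k)+\omega/2$, and a vote for $L$ yields $u(a_L,k)-\omega/2$. The difference is
$$D_k=\omega+u(a_R,k)-u(a_L,k).$$

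The *source data* are $\theta=(a_L,f_L,a_R,f_R,\omega)$. A monopolistic infomediary has a segmentation technology $\mathcal S$, which is a partition of $\mathcal K$. The coarsest partition is *broadcasting* and the finest is *personalization*. An *algorithm* assigns to each segment $s\in\mathcal S$ a measurable signal $\Pi_s(z\mid\theta)$ with finitely many realizations. Events occur in the following order.

1. The infomediary publicly commits to an algorithm.
2. Candidates choose platforms and statements using independent mixed strategies $\sigma_L,\sigma_R$. At the same time, voters decide whether to consume their segment's signal.
3. The state $\omega$ is drawn independently, and signals are realized.
4. Consumers see their signal realizations, and everyone votes. No voter observes $\theta$ directly.

The value of a signal to type $k$ is
$$V_k=\max_{y(\cdot)\in[0,1]}\mathbb E[y(z)D_k]-\max\{\mathbb ED_k,0\},$$
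where $y(z)$ is the probability of voting for $R$ after $z$. Consuming $\Pi$ requires attention $I(\Pi)$ and costs $\lambda I(\Pi)$. The infomediary's profit $P$ is the total attention paid.

An *outcome* is an algorithm together with a Bayes–Nash equilibrium of stages 2–4. It is *optimal* if it maximizes $P$ among all outcomes under $\mathcal S$. Unless stated otherwise, outcomes need not be symmetric.

### 2.2 Model discussion

**Attention cost.** Let $\pi_z=\mathbb E\,\Pi(z\mid\theta)$. For $\pi_z>0$, let $r_z(\theta)=\Pi(z\mid\theta)/\pi_z-1$. The *quadratic* attention measure is
$$I(\Pi)=\sum_{z:\pi_z>0}\pi_z\,\mathbb E[r_z^2],\tag{1}$$
the expected $\chi^2$-divergence of the posterior from the prior. When only $\omega$ is uncertain, (1) is the expected squared posterior mean, which is the case that HLS solve in closed form. A binary signal that endorses $R$ with probability $\frac12+X(\theta)$, where $\mathbb EX=0$, has $I=4\,\mathbb EX^2$.

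**Model assumptions.** Define
$$d_k=\tfrac12\,[u(\bar a,k)-u(-\bar a,k)],\qquad\rho^2=\sum_kq(k)d_k^2 .$$

**Assumption 1.** *(i) For all $a'>a$, the difference $u(a',k)-u(a,k)$ is nondecreasing and nonconstant in $k$. (ii) $\bar u(-\bar a)=\bar u(\bar a)$.*

**Assumption 2.** $\lambda>\frac12+\max_k|d_k|$.

Assumption 1 holds for $u=-(a-t(k))^2$ if the bliss points $t(k)$ are ordered, have mean zero, and are not all equal. It also holds for the symmetric absolute-loss electorate of HLS if $\bar a$ does not exceed the largest bliss point. It implies $\sum_kq(k)d_k=0$ and $\rho>0$, so $\rho^2$ measures how much voters disagree about the two ends. Assumption 2 keeps optimal signals noisy. It plays the role of the condition $\lambda>1/2$ in HLS.

The main departures from HLS are commitment, unobserved platforms, and the vote-share objective. We return to commitment in Section 3.2 and relax the other two in Section 4. Statements are needed only for Theorem 3.

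## 3 Analysis

### 3.1 The market for attention

Write $\psi_k(a)=u(a,k)-\bar u(a)$. Then $D_k=H_k+C$, where
$$H_k=\omega+\psi_k(a_R)-\psi_k(a_L),\qquad C=\bar u(a_R)-\bar u(a_L).$$
We call $C$ the *common-interest component* of the platforms. In a given outcome, let $n_k$ be the mass of type $k$ consumers, and let $y_k(z)$ be the fraction of them who vote for $R$ after $z$.

**Lemma 1.** *In every outcome and for every bounded measurable $g$,*
$$\sum_kn_k\operatorname{Cov}\big(y_k,\;g(a_R)-g(a_L)\big)=0.\tag{2}$$
*Consequently,*
$$\lambda P\le\sum_kn_kV_k\le\sum_kn_k\operatorname{Cov}(y_k,H_k).\tag{3}$$

If news helped the electorate to reward better platforms, candidates would stop offering worse ones, and the news would have nothing to reveal. Valence escapes this argument because candidates do not choose it. Disagreement escapes it because a platform can gain votes in one group while losing them in another.

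**Definition 1.** The *divisiveness* of a strategy $\sigma$ is $\Delta(\sigma)=\sum_kq(k)\operatorname{Var}_\sigma\psi_k(a)$.

For each segment $s$, let $\Lambda_s$ be the largest eigenvalue of
$$M_s=\Big(\sqrt{q(k)q(k')}\,\operatorname{Cov}(H_k,H_{k'})\Big)_{k,k'\in s}.$$

**Theorem 1.** *With attention measure (1), every outcome under every segmentation satisfies*
$$4\lambda^2P\le\sum_{s\in\mathcal S}\Lambda_s\le1+\Delta(\sigma_L)+\Delta(\sigma_R).$$
*Under broadcasting, $4\lambda^2P\le\max\{1,\ \Delta(\sigma_L)+\Delta(\sigma_R)\}$. Neither Assumption 1 nor Assumption 2 is needed.*

The number 1 is the variance of valence. A personalized signal merges valence and the voter's own policy interest into one recommendation, so the two sources of demand add up. A broadcast signal cannot do this for everyone. If it pools "$R$ is competent" with "$R$ is on the right," it becomes more useful to the right and less useful to the left.

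### 3.2 Equilibrium policies

**Key concepts.** The *extreme lottery* puts probability $1/2$ on each of $-\bar a$ and $\bar a$. Regard $\psi(a)=(\psi_k(a))_k$ as a vector, with inner product $\langle v,v'\rangle=\sum_kq(k)v_kv'_k$. Define
$$o=\tfrac12[\psi(\bar a)+\psi(-\bar a)],\qquad m(a)=\langle\psi(a)-\psi(-\bar a),\ \psi(\bar a)-\psi(a)\rangle .$$
We call $m(a)$ the *moderation* of platform $a$. It is continuous and vanishes at both ends.

**Lemma 2.** *Under Assumption 1, $m(a)>0$ for $|a|<\bar a$, and*
$$\Delta(\sigma)=\rho^2-\mathbb E_\sigma m(a)-\|\mathbb E_\sigma\psi(a)-o\|^2.\tag{4}$$
*Hence $\Delta(\sigma)\le\rho^2$, with equality exactly when platforms follow the extreme lottery.*

Geometrically, increasing differences place the whole curve $a\mapsto\psi(a)$ in the ball whose diameter joins the curve's two ends.

**Equilibrium characterization.** We can now state the main result.

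**Theorem 2.** *Under Assumptions 1 and 2 and personalization, the maximal profit is*
$$P^*=\frac{1+2\rho^2}{4\lambda^2}.$$
*It is attained, and in every optimal outcome both candidates play the extreme lottery. Moreover, every outcome satisfies*
$$\sum_{c\in\{L,R\}}\Big(\mathbb E\,m(a_c)+\|\mathbb E\psi(a_c)-o\|^2\Big)\le4\lambda^2(P^*-P).\tag{5}$$

By (5), platform distributions converge weakly to the extreme lottery along any sequence of outcomes whose profits approach $P^*$.

One optimal algorithm endorses $R$ to type $k$ with probability
$$\frac12+\frac{H_k}{4\lambda}.\tag{6}$$
Suppose voters instead followed this rule with $D_k$ in place of $H_k$, and probabilities stayed in $[0,1]$. Then $R$'s vote share would be $\frac12+(\omega+C)/4\lambda$. Both candidates would maximize $\bar u$, as in probabilistic voting models (Lindbeck and Weibull, 1987). The algorithm (6) omits one term, the common-interest component, and with it the electoral reward for moderation.

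Commitment is what makes extremism necessary. If the algorithm were hidden from candidates, as in HLS, the outcome of Theorem 2 would still be an equilibrium, but so would convergence (see the remark in Appendix A.1).

**Uniqueness.** Algorithm (6) leaves candidates indifferent among all platforms. We now remove this indifference at an arbitrarily small cost.

Let $x_c$ equal $1$ if $a_c=\bar a$, equal $-1$ if $a_c=-\bar a$, and equal $0$ otherwise. Consider the algorithm that endorses $R$ to type $k$ with probability
$$\tfrac12+\kappa\,(G_k+\varepsilon B),\tag{7}$$
where
$$G_k=\omega+d_k(x_R-x_L)|x_Lx_R|,\qquad B=(x_R-f_L)^2+2x_R^2-(x_L-f_R)^2-2x_L^2 .$$
The term $B$ reads each candidate's statement as a forecast of his opponent's position. It tilts coverage slightly toward a candidate who is extreme and who defies that forecast.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and fix $\kappa\in(0,\frac1{4\lambda})$. For all sufficiently small $\varepsilon>0$, algorithm (7) has exactly one equilibrium in which a positive mass of voters consume news, up to null sets and off-path behavior. In this equilibrium:*

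*(i) all voters consume news and follow its endorsement;*

*(ii) both candidates play the extreme lottery, and every interior platform earns strictly fewer votes;*

*(iii) profit is $(4\lambda\kappa)^2P^*$.*

*It is also the only equilibrium in which the two candidates use the same strategy.*

As $\kappa$ rises to $\frac1{4\lambda}$, profit tends to $P^*$. The theorem does not exclude asymmetric equilibria in which nobody consumes news, so that platforms have no effect on votes.

**Proof sketch.** The difficulty is that the audience is endogenous. If candidates are expected to differ, some types tune out, and the remaining audience could sustain that difference. The forecasts prevent this. When his opponent forecasts correctly, a candidate's bonus equals the variance of his own position. Whatever the audience, both candidates then solve the same strictly concave problem and mix in the same way. No voter has a prior reason to prefer either of them, so everyone tunes in. With the full audience neither end is favored, and the mixture is even.

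### 3.3 Comparative statics

**Segmentation technology.** Call a segment $s$ *representative* if $\sum_{k\in s}q(k)\psi_k(a)$ does not depend on $a$. Such a segment has the electorate's average policy preferences. Let $q(s)$ be its mass and $\rho_s^2=\sum_{k\in s}q(k)d_k^2/q(s)$. The single broadcast segment is representative, with $\rho_s=\rho$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and every segment is representative with $2\rho_s^2\le1$. Then the maximal profit is $1/(4\lambda^2)$, and it is attained with both candidates at a maximizer of $\bar u$. Under broadcasting with $2\rho^2<1$, every optimal signal depends almost surely on valence alone.*

Extremism is therefore worth nothing to such an infomediary. It is not necessarily costly either, so convergence is not the only optimal outcome. But if ties in profit are broken toward higher $\mathbb E[\bar u(a_L)+\bar u(a_R)]$, both candidates must maximize $\bar u$. Under personalization, no tie-breaking rule avoids the extreme lottery. The threshold cannot be raised in general.

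**Proposition 1.** *Suppose Assumptions 1 and 2 hold, $\mathcal K=\{-1,0,1\}$, $q(-1)=q(1)$, and $d_0=0$. If $2\rho^2>1$, the broadcaster's maximal profit is $2\rho^2/(4\lambda^2)$, and both candidates play the extreme lottery in every optimal outcome.*

In the outcome that we construct, the broadcaster stops covering valence and loses its centrist audience.

**Welfare.** Define voter welfare as average voting utility net of attention costs.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $\bar u$ is concave. Every optimal personalized outcome has voter welfare $\min_a\bar u(a)$. No outcome under any segmentation has lower voter welfare.*

**Example 1.** Let $u=-(a-t(k))^2$, with three equally large types at $-t$, $0$, and $t$. Take $\lambda=2$ and $\bar at=0.4$. Then $d_1=0.8$ and $2\rho^2\approx0.85$, so Theorem 2 applies to personalization and Theorem 4 to broadcasting. The broadcaster maximizes profit with both candidates at the median.

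Personalization raises profit by about 85 percent. By Theorem 1, none of this gain is available if platforms are predictable. Voter welfare falls by $\bar a^2$, which can be arbitrarily large when $\bar at$ is held fixed. With $\bar a=4$ and $t=0.1$, every platform is forty times as far from the center as the most extreme voter. $\diamondsuit$

## 4 Extensions

A *symmetric Euclidean electorate* has $\mathcal K=\{-K,\dots,K\}$ with $K\ge1$, $q(k)=q(-k)$, and $u=-(a-t(k))^2$, where $t$ is odd and strictly increasing. In this case $d_k=2\bar a\,t(k)$.

**Entropy attention cost.** Replace (1) by the mutual information between $\theta$ and $z$, and drop Assumption 2. Let the source data also contain an independent, payoff-irrelevant uniform variable, with which the infomediary can pad its news.

**Proposition 3.** *Consider a symmetric Euclidean electorate with entropy attention cost.*

*(i) Suppose that $\lambda\ge1$ or $2d_K>1$. Suppose also that one of the following holds: (a) $\lambda$ is sufficiently large; (b) $\lambda\le1/(2\ln2)$; (c) $t(1)\ge\bar a$. Among personalized outcomes with $\sigma_L=\sigma_R$, maximal profit is attained, and only with the extreme lottery.*

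*(ii) If $d_K\le1/8$, then for every $\lambda>0$ some optimal broadcast outcome has both candidates at $0$.*

**Informed voters.** Return to (1). Let a share $\eta$ of each type observe $\theta$ for free, toss a coin when indifferent, and generate no revenue.

**Proposition 4.** *Consider a symmetric Euclidean electorate satisfying Assumption 2, and let $\eta<1/2$. Among personalized outcomes with $\sigma_L=\sigma_R$, the maximal profit is $(1-\eta)P^*$. It is attained, and only with the extreme lottery.*

**Winning probability.** Take the baseline electorate of HLS, with three types at $-t,0,t$, masses $q(-1)=q(1)$, and $u=-|a-t(k)|$. Voters of one type share a signal realization, and realizations are conditionally independent across types.

**Proposition 5.** *In this electorate, suppose candidates maximize their probability of winning a majority, $q(0)<1/2$, $\bar a=t$, and Assumption 2 holds. The maximal personalized profit is $P^*$, and both candidates play the extreme lottery in every optimal outcome.*

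**Other policy spaces.** Theorem 1 uses neither the order of platforms nor the equal average utility of the ends.

**Proposition 6.** *Consider personalization with attention measure (1).*

*(i) Drop Assumption 1(ii). Take any $a'<a''$ with $\bar u(a')=\bar u(a'')$, define $d_k$ and $\rho$ from this pair, and impose Assumption 2. Some outcome earns $(1+2\rho^2)/(4\lambda^2)$, and every outcome earning at least as much has $\Delta(\sigma_L)+\Delta(\sigma_R)\ge2\rho^2>0$.*

*(ii) Let platforms lie in a compact set $A=-A\subset\mathbb R^n$. Let $u=-|a-t(k)|^2$ with $\sum_kq(k)t(k)=0$, and put $Q=\sum_kq(k)t(k)t(k)^\top$. Let $\bar a$ maximize $a^\top Qa$ on $A$, with a positive maximum, and impose Assumption 2. Optimal outcomes exist, and in each of them both platforms almost surely maximize $a^\top Qa$ on $A$.*

## 5 Related literature

**Rational inattention and engagement.** The attention-maximizing infomediary, the all-or-nothing consumption decision, and the comparison of segmentation technologies come from HLS. So does the reduction of the monopolist's problem to a rational inattention problem with a lower cost parameter. We use that reduction, together with the logit solution of Matějka and McKay (2015), in Proposition 3. Hébert and Zhong (2022) show that an engagement maximizer leaves its user no better off than without information. In both HLS and Hébert and Zhong, the reported state has an exogenous distribution. Chen, Li, and Preuss (2026) study an algorithm that is committed to in advance and gives content creators incentives to exert effort.

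**Media and disagreement.** Two ideas in this paper have close precedents. The first is that dispersed platforms attract attention. It appears in Hu and Li (2019), whose notion of extremism is also dispersion in one candidate's platform, and who use content providers' need to break even to select among equilibria. Their dispersion comes from candidates' private preferences, and their news technology is exogenous.

The second is that a gatekeeper may preserve the dispersion on which its business depends. Baye and Morgan (2001) show this for prices, and it recalls the paradox of Grossman and Stiglitz (1980). We determine which dispersion an unrestricted algorithm selects, and show that the answer depends on personalization.

Perego and Yuksel (2022) also separate common-interest from divisive information. There, competition among media shifts coverage of exogenous issues toward the divisive kind. Here, competition among candidates does so under a monopolist, and platforms themselves change.

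**Electoral competition.** Glaeser, Ponzetto, and Shapiro (2005), Chan and Suen (2008), Matějka and Tabellini (2021), and Yuksel (2022) relate voters' information to platform divergence. They rely on unequal observability of candidates or on policy motives, neither of which is assumed here. Lemma 1 is related to Kartik, Squintani, and Tinn (2026), who use indifference in constant-sum games to limit what voters gain from candidates' private information. On the technical side, bounding a variance by an enclosing ball is classical, and the forecasts in (7) are scored by the rule of Brier (1950).

## 6 Concluding remarks

In the baseline model, personalization gives an infomediary a strict interest in the most extreme platforms available. This has two implications for regulation. First, when disagreement is moderate, requiring politically representative segments removes that interest while still permitting targeting on other attributes. Second, inspecting the news that users receive may not reveal the problem. On the equilibrium path $C=0$, so algorithm (6) weighs valence and policy exactly as each voter does. Its distortion lies in how it would cover a moderate candidate, and no such candidate runs.

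We have not characterized the optimum for general electorates when Assumption 1(ii) or Assumption 2 fails. The case of several committed infomediaries that compete for the same voters is also open.

## Appendix A Proofs

### A.1 Proofs for Sections 3.1 and 3.2

**Proof of Lemma 1.** Let $Y$ be $R$'s vote share. Since $\sigma_R$ is a best response, $\mathbb E[Y\mid a_R,f_R]$ is almost surely constant. Hence $\operatorname{Cov}(Y,g(a_R))=0$. Candidate $L$ maximizes $\mathbb E[1-Y]$, so also $\operatorname{Cov}(Y,g(a_L))=0$. Nonconsumers' votes are independent of $\theta$, so $Y$ may be replaced by $\sum_kn_ky_k$ in these covariances. This proves (2).

Since $\max\{\mathbb ED_k,0\}\ge\mathbb Ey_k\,\mathbb ED_k$, every consumer satisfies
$$\lambda I\le V_k\le\operatorname{Cov}(y_k,D_k).\tag{8}$$
Summing (8) over consumers and applying (2) with $g=\bar u$ gives (3). $\square$

**Proof of Theorem 1.**

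*Step 1: the eigenvalue bound.* Let $\tilde H_k=H_k-\mathbb EH_k$. For square-integrable $r(\theta)$, define
$$T_sr=\big(\sqrt{q(k)}\;\mathbb E[r\tilde H_k]\big)_{k\in s}.$$
Then $T_sT_s^*=M_s$, so the squared operator norm of $T_s$ is $\Lambda_s$. By Bayes' rule, $\mu_k(z):=\mathbb E[\tilde H_k\mid z]=\mathbb E[r_z\tilde H_k]$. With $I_s=I(\Pi_s)$, it follows that
$$\sum_{k\in s}q(k)\,\mathbb E\mu_k^2=\sum_z\pi_z|T_sr_z|^2\le\Lambda_sI_s.\tag{9}$$
Also $\operatorname{Cov}(y_k,H_k)=\mathbb E[(y_k-\frac12)\mu_k]\le\frac12\mathbb E|\mu_k|$. Let $P_s=I_s\sum_{k\in s}n_k$. By Cauchy–Schwarz, $n_k\le q(k)$, and (9),
$$\sum_{k\in s}n_k\operatorname{Cov}(y_k,H_k)\le\frac12\Big(\sum_{k\in s}n_k\Big)^{1/2}\Big(\sum_{k\in s}q(k)\mathbb E\mu_k^2\Big)^{1/2}\le\frac12\sqrt{P_s\Lambda_s}.$$
Sum over segments, and use (3) and Cauchy–Schwarz again:
$$\lambda P\le\sum_kn_kV_k\le\frac12\Big(P\sum_s\Lambda_s\Big)^{1/2}.\tag{10}$$
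Thus $4\lambda^2P\le\sum_s\Lambda_s$.

*Step 2: the trace bound.* Each $M_s$ is positive semidefinite, and $\omega,a_L,a_R$ are independent. Therefore
$$\sum_s\Lambda_s\le\sum_s\operatorname{tr}M_s=\sum_kq(k)\operatorname{Var}H_k=1+\Delta(\sigma_L)+\Delta(\sigma_R).$$

*Step 3: representative segments.* Let $s$ be representative and put $Z_k=\tilde H_k-\omega$. Then $\sum_{k\in s}q(k)Z_k=0$ and $\mathbb E[\omega Z_k]=0$. Write $r=\alpha\omega+r'$ with $\mathbb E[\omega r']=0$. Then $\mathbb E[r\tilde H_k]=\alpha+\mathbb E[r'Z_k]$, so
$$|T_sr|^2=q(s)\alpha^2+\sum_{k\in s}q(k)(\mathbb E[r'Z_k])^2\le q(s)\alpha^2+\tau_s\,\mathbb E[r'^2],\tag{11}$$
where $\tau_s=\sum_{k\in s}q(k)\mathbb EZ_k^2$. Hence $\Lambda_s\le\max\{q(s),\tau_s\}$. Under broadcasting, $q(s)=1$ and $\tau_s=\Delta(\sigma_L)+\Delta(\sigma_R)$. $\square$

Applying Step 1 to a single consumer, with $D_k$ in place of $H_k$ and (8) in place of (3), gives
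$$I\le\operatorname{Var}(D_k)/(4\lambda^2).\tag{12}$$
This bound does not use candidates' incentives.

**Proof of Lemma 2.** For interior $a$, put $v=\psi(a)-\psi(-\bar a)$ and $v'=\psi(\bar a)-\psi(a)$. Both have $q$-mean zero, so
$$m(a)=\frac12\sum_{k,j}q(k)q(j)(v_k-v_j)(v'_k-v'_j).\tag{13}$$
Both vectors are nondecreasing and nonconstant in $k$. Every term is therefore nonnegative, and the term for the lowest and highest types is positive.

By Assumption 1(ii), $\psi(\bar a)-\psi(-\bar a)=2d$, where $d=(d_k)_k$. Hence
$$m(a)=\langle d+\psi(a)-o,\ d-\psi(a)+o\rangle=\rho^2-\|\psi(a)-o\|^2.$$
Combining this with $\Delta(\sigma)=\mathbb E\|\psi-o\|^2-\|\mathbb E\psi-o\|^2$ gives (4). Equality $\Delta=\rho^2$ holds exactly when all mass is at the ends and $\mathbb E\psi=o$. Since $d\ne0$, the last condition means equal probabilities. $\square$

**Proof of Theorem 2.** Theorem 1 and (4) give (5). Hence $P\le P^*$, and equality requires the extreme lottery from both candidates. It remains to attain $P^*$.

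We first check that (6) is a probability. For $a'>a$, the increment $\psi_k(a')-\psi_k(a)$ is nondecreasing in $k$ and has mean zero. Thus $\psi_k$ is nondecreasing in $a$ for the highest type and nonincreasing for the lowest, and all other types' increments lie between theirs. It follows that $|H_k|\le1+2\max_j|d_j|<2\lambda$.

Let all voters consume and follow the endorsement. Then $R$'s expected vote share given $\theta$ is $\frac12+\omega/4\lambda$, so the extreme lottery is a best response for each candidate. Under it, $H_k=D_k=\omega+d_k(x_R-x_L)$, which has mean zero and variance $1+2d_k^2$. Following the endorsement is optimal, and
$$V_k=\frac{1+2d_k^2}{4\lambda},\qquad I=\frac{1+2d_k^2}{4\lambda^2}.$$
So consuming is optimal, and profit is $P^*$. $\square$

The last paragraph applies equally to the algorithm that endorses $R$ with probability
$$\frac12+\frac{\omega+d_k(x_R-x_L)}{4\lambda}.\tag{14}$$
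For (14), it needs only Assumption 2 and $\sum_kq(k)d_k=0$.

*Remark.* Given the extreme lottery, (6) attains the bound (12) for every type. Given a common pure platform, so does the signal that endorses $R$ with probability $\frac12+\omega/4\lambda$. Both algorithms leave candidates indifferent. Both outcomes are therefore equilibria when the infomediary takes candidates' strategies as given.

**Proof of Theorem 3.** Since $|B|\le6$, expression (7) lies in $(0,1)$ for small $\varepsilon$. If both platforms are extreme, then $G_k=D_k$. Otherwise $G_k=\omega$. Since $\omega$ is independent of platforms, every strategy profile satisfies
$$\mathbb E[G_kD_k]=\mathbb EG_k^2\ge1 .$$
All $O(\varepsilon)$ terms below are uniform in strategies, because all variables are bounded.

*Step 1: every consumer follows the endorsement.* Measure voting utility relative to a coin toss. Following yields
$$\kappa\,\mathbb E[(G_k+\varepsilon B)D_k]=\kappa\,\mathbb EG_k^2+O(\varepsilon)>0.$$
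Always voting against the endorsement yields the negative of this. The better constant vote yields $|\mathbb ED_k|/2\ge0$. The signal depends on $\omega$ and so has a positive cost. A consumer must therefore do strictly better than both constant votes, and the only pure rule that can do so is following. It is then strictly optimal after each realization.

*Step 2: if $\sigma_L=\sigma_R$, everyone consumes.* In this case $D_k$, $G_k$, and $B$ have mean zero, so $I=4\kappa^2\mathbb E(G_k+\varepsilon B)^2$. Hence
$$V_k-\lambda I\ge\kappa(1-4\lambda\kappa)\,\mathbb EG_k^2+O(\varepsilon)>0 .$$

*Step 3: if the audience is positive, then $\sigma_L=\sigma_R$.* Let $n=\sum_kn_k>0$ and $\gamma=\sum_kn_kd_k$. By Step 1, $R$'s expected vote share given both candidates' actions is a constant plus
$$\kappa\big[\gamma(x_R-x_L)|x_Lx_R|+\varepsilon nB\big].\tag{15}$$
This expression changes sign when the candidates are exchanged, so they face the same problem.

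Choose $e\in\{-1,1\}$ with $\gamma e\ge0$. Let $R$ move from an interior platform to $e\bar a$ and keep his statement. The first term in (15) changes by $\gamma(e-x_L)|x_L|\ge0$, and $B$ rises by $3-2ef_L\ge1$. Interior platforms are thus strictly dominated for $R$, and likewise for $L$.

With both platforms extreme, the bracket in (15) equals
$$\gamma(x_R-x_L)+\varepsilon n\big[(x_R-f_L)^2-(x_L-f_R)^2\big].$$
Write $\bar x_c=\mathbb Ex_c$. The unique best statements are $f_R=\bar x_L$ and $f_L=\bar x_R$. Candidate $c$'s gain from choosing $\bar a$ rather than $-\bar a$ is then $\kappa(2\gamma-4\varepsilon n\bar x_c)$. This gain must be zero if $|\bar x_c|<1$, nonnegative if $\bar x_c=1$, and nonpositive if $\bar x_c=-1$. For both candidates, $\bar x_c$ is therefore the point of $[-1,1]$ nearest to $\gamma/(2\varepsilon n)$. Hence $\sigma_L=\sigma_R$.

*Step 4: conclusion.* By Steps 2 and 3, an equilibrium with a positive audience, or with $\sigma_L=\sigma_R$, has $n_k=q(k)$ for all $k$. Then $\gamma=0$, so $\bar x_c=0$ and $f_c=0$.

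Conversely, at this profile each candidate is indifferent between the ends, makes his best statement, and strictly loses from any interior platform. Voters best respond by Steps 1 and 2. On the path $B=0$, so profit is $4\kappa^2(1+2\rho^2)=(4\lambda\kappa)^2P^*$. $\square$

### A.2 Proofs for Section 3.3

**Proof of Theorem 4.** In a representative segment $s$, increments of $\psi$ have mean zero under the weights $q(k)/q(s)$. Formulas (13) and (4) therefore hold with these weights, with nonnegative moderation and radius $\rho_s$. Applying them to each candidate gives $\tau_s\le2q(s)\rho_s^2\le q(s)$. By (11), $\Lambda_s\le q(s)$, so $P\le1/(4\lambda^2)$.

To attain the bound, fix a maximizer $a^*$ of $\bar u$. If exactly one candidate chooses $a^*$, endorse him. Otherwise endorse $R$ with probability $\frac12+\omega/4\lambda$. When both choose $a^*$, every voter has $V_k=\lambda I=1/(4\lambda)$ and is willing to consume and follow. A candidate who changes his platform gets no votes.

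Finally, consider broadcasting with $2\rho^2<1$. At $P=1/(4\lambda^2)$, the inequalities leading to (10) are equalities, so $\sum_z\pi_z|T_sr_z|^2=I_s$. Since $\tau_s<1$, (11) forces every $r_z$ to be almost surely a multiple of $\omega$. $\square$

**Proof of Proposition 1.** Theorem 1 and Lemma 2 give the upper bound and show that equality requires the extreme lottery.

For attainment, note that $d_{-1}=-d_1$. Broadcast a binary signal that endorses $R$ with probability $\frac12+d_1(x_R-x_L)/4\lambda$. Type $1$ follows it, type $-1$ votes against it, and type $0$ does not consume. Under the extreme lottery, $V_{\pm1}=\lambda I=2d_1^2/(4\lambda)$ and $V_0=0$, so these choices are optimal. Vote shares do not depend on platforms. Profit is $2q(1)\cdot2d_1^2/(4\lambda^2)=2\rho^2/(4\lambda^2)$. $\square$

**Proof of Proposition 2.** A type $k$ voter obtains $\max_c\mathbb Eu(a_c,k)$, plus $V_k-\lambda I\ge0$ if he consumes. Welfare is therefore at least $\mathbb E\bar u(a_L)\ge\min\bar u$ in every outcome.

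At $P=P^*$, (10) holds with equality throughout, so $V_k=\lambda I$ for all consumers. Both candidates play the extreme lottery, so welfare is $\bar u(\bar a)$. By concavity and Assumption 1(ii), this is $\min\bar u$. $\square$

### A.3 Proofs for Section 4

**Proof of Proposition 3.** We use the Gibbs variational inequality: for probability measures $\nu,\nu_0$, bounded $U$, and $\beta>0$,
$$\mathbb E_\nu U-\beta\,\mathrm{KL}(\nu\|\nu_0)\le\beta\ln\mathbb E_{\nu_0}e^{U/\beta}.\tag{16}$$
Define $\Phi_\beta(v)=\beta\ln\cosh(v/2\beta)$ for $\beta>0$, and $\Phi_0(v)=|v|/2$.

*Step 1: the proposed outcome.* Let $D_k^*=\omega+d_k(x_R-x_L)$, with expectations taken under the extreme lottery. Endorse $R$ with probability $(1+\mu)/2$, where $\mu=\tanh(D_k^*/2\beta)$. At $\beta=0$, set $\mu=\operatorname{sgn}D_k^*$. The value and attention of this signal are
$$V_k(\beta)=\tfrac12\mathbb E[\mu D_k^*],\qquad I_k(\beta)=\mathbb Eh(\mu),\qquad h(\mu)=\sum_{j\ge1}\frac{\mu^{2j}}{2j(2j-1)}.$$
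Both are positive and continuous on $[0,\infty)$. The identity $h(\tanh v)=v\tanh v-\ln\cosh v$ gives
$$V_k(\beta)-\beta I_k(\beta)=\mathbb E\Phi_\beta(D_k^*).$$
For $\beta>0$, also $V_k(\beta)=\beta\,\mathbb E[\mu h'(\mu)]\ge2\beta I_k(\beta)$.

If $V_k(0)\ge\lambda I_k(0)$, set $\beta_k=0$ and append independent irrelevant information until attention equals $V_k(0)/\lambda$. Otherwise, continuity gives $\beta_k\in(0,\lambda/2]$ with $V_k(\beta_k)=\lambda I_k(\beta_k)$. Choose $\beta_{-k}=\beta_k$, and put $w_k=\lambda/(\lambda-\beta_k)\in[1,2]$. In both cases the resulting attention $I_k^*$ satisfies
$$\lambda I_k^*=w_k\,\mathbb E\Phi_{\beta_k}(D_k^*).$$
All voters are willing to consume and follow. By the symmetry $(\omega,k)\mapsto(-\omega,-k)$, expected vote shares equal $1/2$ at every pair of platforms. This is therefore an outcome, with profit $\sum_kq(k)I_k^*$.

*Step 2: an upper bound.* Take any personalized outcome with $\sigma_L=\sigma_R$, and let $I_k$ be the attention required of type $k$. Then $V_k=\mathbb E[(y_k-\frac12)D_k]$ for consumers, and $V_k\ge\lambda I_k$ implies $\lambda I_k\le w_k(V_k-\beta_kI_k)$. Sum over consumers and subtract (2) with $g(a)=-w_0a^2$:
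$$\lambda P\le\sum_kn_kw_k\big(\mathbb E[(y_k-\tfrac12)W_k]-\beta_kI_k\big),$$
where
$$W_k=\omega+\varphi_k(a_R)-\varphi_k(a_L),\qquad\varphi_k(a)=2t(k)a-(1-w_0/w_k)a^2.$$
The term in parentheses is at most $\mathbb E\Phi_{\beta_k}(W_k)$. This is immediate if $\beta_k=0$. Otherwise, $I_k$ is at least the mutual information between $\theta$ and the vote. Applying (16) to the vote, for each $\theta$, bounds the term by
$$\beta_k\,\mathbb E\ln\big(pe^{W_k/2\beta_k}+(1-p)e^{-W_k/2\beta_k}\big),\qquad p=\mathbb Ey_k .$$
This expression is concave in $p$. It is also symmetric about $p=1/2$, because $W_k$ is symmetrically distributed. It is thus maximized at $p=1/2$. Since $\Phi_\beta\ge0$,
$$\lambda P\le\sum_kq(k)w_k\,\mathbb E\Phi_{\beta_k}(W_k).\tag{17}$$

*Step 3: monotonicity of $\varphi_k$.* We have $\varphi_0=0$. For $k\ne0$, $\varphi_k$ is strictly monotone if $|t(k)|\ge|1-w_0/w_k|\,\bar a$.

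Under (c), this holds because $w_0/w_k\in[\frac12,2]$. Under (b), $V_k(0)\ge\frac12\ge\lambda\ln2\ge\lambda I_k(0)$, so all $w_k$ equal one.

Under (a), let $\lambda\to\infty$. The ratio $V_k(\beta)/I_k(\beta)$ is bounded on bounded sets, so $\beta_k\to\infty$ and $\mu\to0$ uniformly. Then $\lambda/\beta_k=\mathbb E[\mu h'(\mu)]/\mathbb Eh(\mu)\to2$, so all $w_k\to2$.

*Step 4: the extreme lottery.* For $k\ne0$, the range of $\varphi_k$ has length $2|d_k|$. The function $F(v)=\mathbb E\Phi_{\beta_k}(\omega+v)$ is even and convex. For $|v|\le2|d_k|$, therefore,
$$F(v)\le F(0)+\frac{|v|}{2|d_k|}\big[F(2d_k)-F(0)\big],$$
and the bracket is nonnegative. If $J$ is the distribution function of $\varphi_k(a_c)$, then
$$\mathbb E|\varphi_k(a_R)-\varphi_k(a_L)|=2\int J(1-J)\le|d_k|,$$
with equality only for the extreme lottery. Hence
$$\mathbb E\Phi_{\beta_k}(W_k)\le\tfrac12[F(0)+F(2d_k)]=\mathbb E\Phi_{\beta_k}(D_k^*).$$
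Also $W_0=D_0^*=\omega$. By (17), the outcome of Step 1 is optimal in this class.

For any other platform distribution, the inequality for $k=K$ is strict as long as $F(2d_K)>F(0)$. That holds if $\beta_K>0$ or $2d_K>1$. If $2d_K\le1$, then $\lambda\ge1$ by hypothesis, and $V_K(0)=\frac12<\frac34\ln2\le\lambda I_K(0)$. So $\beta_K>0$. This proves (i).

*Step 5: broadcasting.* Take any broadcast outcome with a positive audience. Let $\tilde q$ be the distribution of types in the audience, and let $\tilde t$ be its mean bliss point. Define
$$Z_k=2(t(k)-\tilde t)\big(a_R-a_L-\mathbb E[a_R-a_L]\big),\qquad U_z(\theta)=\sum_k\tilde q(k)\big(y_k(z)-\tfrac12\big)(\omega+Z_k).$$
By (8), and (2) with $g=\sum_k\tilde q(k)u(\cdot,k)$, we have $\lambda I\le\sum_z\pi_z\mathbb E[U_z\mid z]$.

Now $\sum_k\tilde q(k)Z_k=0$ and $|Z_k|\le8d_K\le1$. With $p=\sum_k\tilde q(k)y_k(z)$, this gives
$$|U_z|\le|p-\tfrac12|+\min\{p,1-p\}=\tfrac12 .$$
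For each fixed $z$, $U_z$ has prior mean zero, so $\mathbb Ee^{U_z/\beta}\le\cosh(1/2\beta)$ by convexity. Applying (16) to each posterior and averaging yields $(\lambda-\beta_0)I\le\Phi_{\beta_0}(1)$. If $\beta_0=0$, the same bound follows directly from $|U_z|\le\frac12$.

Thus $P\le I_0^*$. The broadcaster earns $I_0^*$ when both candidates choose $0$ and everyone receives the type $0$ signal from Step 1. $\square$

**Proof of Proposition 4.** Let $Y^i$ be the fraction of informed voters who vote for $R$. Given the platforms,
$$D_k=C+\omega+2t(k)(a_R-a_L)$$
is distributed symmetrically about $C$ over $(\omega,k)$. Hence $C\cdot\mathbb E[Y^i-\frac12\mid a_L,a_R]\ge0$. Since $\sigma_L=\sigma_R$ implies $\mathbb EC=0$, we get $\operatorname{Cov}(Y^i,C)\ge0$.

The total vote share is still uncorrelated with $C$, so $\sum_kn_k\operatorname{Cov}(y_k,C)\le0$. Inequality (3) therefore remains valid. The proof of Theorem 1, with $n_k\le(1-\eta)q(k)$, gives
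$$4\lambda^2P\le(1-\eta)\big(1+2\Delta(\sigma_L)\big).$$
Lemma 2 yields the upper bound and the necessity of the extreme lottery.

For attainment, use (14), except that if exactly one platform is extreme, that candidate is endorsed for sure. On the path, consumers' incentives are unchanged, and either end earns an expected vote share of $1/2$. An interior platform earns at most $\eta<1/2$. $\square$

**Proof of Proposition 5.** By (12),
$$4\lambda^2P\le1+\sum_c\sum_kq(k)\operatorname{Var}u(a_c,k).$$
The algebra behind (4) applies to the vector $u(a,\cdot)$ in place of $\psi(a)$, with the same radius $\rho$. Moderation becomes
$$2q(1)(t^2-a^2)-q(0)(t-|a|)^2,$$
which is positive for $|a|<t$ because $2q(1)>q(0)$. Hence $P\le P^*$, with equality only if both candidates play the extreme lottery.

Under (14), reversing $\omega$ and exchanging types $\pm1$ exchanges the distributions of the two candidates' vote totals. Each candidate therefore wins with probability $1/2$ at every pair of platforms, and the extreme lottery is an equilibrium with profit $P^*$. $\square$

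**Proof of Proposition 6.** For (i), define $x_c$ from the pair $a',a''$. Then $\sum_kq(k)d_k=0$, so (14) supports an even lottery on this pair, with profit $(1+2\rho^2)/(4\lambda^2)$. Assumption 1(i) gives $\rho>0$, and Theorem 1 gives the rest.

For (ii), $\psi_k(a)$ equals $2a^\top t(k)$ plus a constant, and $d_k=2\bar a^\top t(k)$. Therefore
$$\Delta(\sigma)=4\,\mathbb E[a^\top Qa]-4(\mathbb Ea)^\top Q(\mathbb Ea)\le4\bar a^\top Q\bar a=\rho^2.$$
Theorem 1 bounds profit by $(1+2\rho^2)/(4\lambda^2)$, and (14) attains this bound. Equality requires both platforms to maximize $a^\top Qa$ almost surely. $\square$
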